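# Stochastic Tendency and Distribution Overlap for Arbitrary Distributions: Optimal Error Bounds and Uniformly Valid Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mann–Whitney functional $\theta$ and the overlap index $I_2$ together describe how two distributions differ in location and dispersion. Beck, Langthaler and Bathke proved joint asymptotic normality of their estimators, assuming continuous densities, a locally bounded ROC slope and a convergent ratio of sample sizes. We replace this limit theorem by a finite-sample bound that needs none of these assumptions. Uniformly over convex sets, the joint law is within $C/(\lambda\sqrt N)$ of an explicit normal location mixture, where $N$ is the smaller sample size, $\lambda$ is a variance parameter and $C$ is absolute. The order $N^{-1/2}$ is optimal. We then bound the error of the normal approximation from above and below by the same quantity. A rank-based Wald statistic turns out to be asymptotically chi-squared even when the estimators are not asymptotically normal. Finally, we construct a confidence region whose coverage is at least $1-\alpha-C(\log N)^3/\sqrt N$ for every pair of distributions. In regular cases it is asymptotically the Wald ellipse.

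## 1 Introduction

Many nonparametric two-sample procedures rest on the Mann–Whitney functional, or relative effect, $\theta$. Inference for it is well developed, also for tied data [5], but it does not register pure differences in spread. The overlap index of Parkinson et al. [14], which comes from the study of ecological niches, does register them. For continuous distributions $F$ and $G$, the two functionals are

$$
\theta=\int_0^1G\circ F^{-1}(t)\,dt,\qquad I_2=2\int_{1/2}^1G\circ F^{-1}(t)\,dt-2\int_0^{1/2}G\circ F^{-1}(t)\,dt .
$$

Beck, Langthaler and Bathke [2] proposed to use them together. Their main result, Theorem 3.2 in [2], states that the plug-in estimators are jointly asymptotically normal. It assumes that $F$ and $G$ have continuous densities, that the slope of the ROC curve $G\circ F^{-1}$ is locally bounded, and that $n/m\to\nu\in(0,\infty)$. Related limit theorems have since been obtained for several species [10] and for censored data [11].

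These results give no error bound and no guarantee that holds uniformly in $(F,G)$. Classical rank theory provides limit theorems for irregular scores [7, 8] and rates under the null hypothesis and near alternatives [9]. We know of no rate that covers $I_2$, whose score has a kink at the median of $F$, under arbitrary alternatives.

This paper closes these gaps.

- First, we approximate the joint law of the estimators at the optimal rate for arbitrary $F$ and $G$, with or without ties (Theorem 3.1).
- Second, we identify the quantity that governs the error of the normal approximation (Theorem 3.2). Under the assumptions of [2], and off the boundary of the parameter range, this error is $O(N^{-1/2})$.
- Third, a Wald statistic with a closed-form covariance estimator has a $\chi^2_2$ limit without any smoothness assumption (Theorem 4.1).
- Finally, we show that this convergence is not uniform, and we give a region that is valid uniformly over all pairs of distributions (Theorem 4.2).

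Several ideas come from elsewhere. The loss of normality at a jump of the ROC curve is the analogue of Stigler's result for trimmed means [17], and we do not claim this qualitative effect as new. Conditioning on order statistics to obtain Berry–Esseen bounds goes back at least to Bjerve [3]. We treat the conditional problem with an inequality of Shao and Zhang [16]. The symmetry behind Theorem 4.1 is the one that makes the square of a skew-normal variable chi-squared [1, 15].

Section 2 defines the effect measures for arbitrary distributions. Section 3 treats the joint distribution of their estimators, and Section 4 treats inference. The proofs are in the Appendix.

## 2 Nonparametric Effect Measures

Let $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_m\sim G$ be independent, where $F$ and $G$ are arbitrary distributions on $\mathbb R$. Put $N=\min(n,m)$. The letter $C$ denotes positive absolute constants, which may change from line to line, and $U$ is uniform on $(0,1)$.

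With $H(x,y)=\mathbf 1\{y<x\}+\frac12\mathbf 1\{y=x\}$, define the ROC curve

$$
R(t)=\mathbb E\,H(F^{-1}(t),Y),\qquad 0<t<1 .
$$

Set $R=0$ on $(-\infty,0]$ and $R=1$ on $[1,\infty)$. The function $R$ is nondecreasing, and it equals $G\circ F^{-1}$ on $(0,1)$ when $G$ is continuous. We write $c_0=R(\frac12)$, and $c_-\le c_+$ for the one-sided limits of $R$ at $\frac12$.

**Definition 2.1.** Let $w_\pm=(1,\pm2)^\top$. Put $w(t)=w_-$ for $t\le\frac12$ and $w(t)=w_+$ for $t>\frac12$. The *relative effect* and the *overlap index* are the components of

$$
\eta=(\theta,I_2)^\top=\int_0^1w(t)R(t)\,dt .
$$

Thus $\theta=P(Y<X)+\frac12P(X=Y)$, which is the orientation of the integral used in [2].

A hat always means that $F$ and $G$ are replaced by the empirical distribution functions. For example, $\hat R(t)=m^{-1}\sum_jH(X_{(\lceil nt\rceil)},Y_j)$. Every hatted quantity below is a function of the ranks, and in the absence of ties $\hat\eta$ is the estimator of [2].

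Let $a_-,\sigma_-^2$ be the mean and variance of $R(U)$ given $U<\frac12$, and let $a_+,\sigma_+^2$ be those given $U>\frac12$. Then $a_\pm=\theta\pm I_2/2$. The inequalities $0\le a_-\le a_+\le1$ describe the triangle of possible values of $\eta$ found in [2, Theorem 3.1]. We also need

$$
\psi(y)=\int_0^1w(t)H(F^{-1}(t),y)\,dt=\frac{g(F(y-))+g(F(y))}2,\qquad g(u)=\begin{pmatrix}1-u\\2\min(u,1-u)\end{pmatrix}. \tag{2.1}
$$

## 3 Joint Distribution of the Relative Effect and the Overlap Index

### 3.1 The Approximating Law

We separate the fluctuation of the median of the $X$-sample from the remaining variation. The latter has covariance matrix

$$
V_0=\frac{\Gamma}{n}+\frac{\operatorname{Cov}\psi(Y)}{m},\qquad \Gamma=\tfrac12\big(\sigma_-^2w_-w_-^\top+\sigma_+^2w_+w_+^\top\big).
$$

Let $\lambda$ be the smallest eigenvalue of $NV_0$. To include singular cases, put $V_\rho=V_0+\rho N^{-1}\mathrm{Id}$ and $\lambda_\rho=\lambda+\rho$ for $\rho\in[0,1]$. Note that $\lambda_\rho\le C$. The median contributes through

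$$
d(c)=\begin{pmatrix}I_2\\4(\theta-c)\end{pmatrix},\qquad D(s)=\int_0^sd\big(R(\tfrac12+t)\big)\,dt .
$$

**Definition 3.1.** Let $Z\sim\mathcal N(0,\mathrm{Id})$ in $\mathbb R^2$ and $\tau\sim\mathcal N(0,1)$ be independent, and put $S=\tau/(2\sqrt n)$. We define

$$
\Xi_\rho=V_\rho^{1/2}Z+D(S),\qquad \Sigma_\rho(c)=V_\rho+\frac{d(c)d(c)^\top}{4n}.
$$

Conditioning on the half of $(0,1)$ that contains $U$ shows that

$$
\Sigma_0(c_0)=\frac1n\operatorname{Cov}\begin{pmatrix}R(U)\\2|R(U)-c_0|\end{pmatrix}+\frac1m\operatorname{Cov}\psi(Y). \tag{3.1}
$$

Without ties between the samples, $\lambda$ is controlled by the position of $\eta$ in the triangle.

**Proposition 3.1.** *Assume $P(X=Y)=0$, and let $p_*=\min(\theta-I_2/2,\ 1-\theta-I_2/2,\ I_2)$. Then*

$$
\lambda\ge\frac{\min(n,m)}{\max(n,m)}\cdot\frac{p_*^2}{48}.
$$

*Moreover, $\lambda=0$ if and only if $\eta$ lies on the boundary of the triangle.*

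*Proof.* Appendix A.1. ∎

### 3.2 Error Bounds

For random vectors or laws on $\mathbb R^2$, let $\operatorname{dist}(\xi,\xi')=\sup_A|P(\xi\in A)-P(\xi'\in A)|$, where $A$ ranges over the convex Borel sets. The following theorem is our main result.

**Theorem 3.1.** *Let $F,G,n,m$ be arbitrary.*

*(a) If $\lambda>0$, then*

$$
\operatorname{dist}(\hat\eta-\eta,\ \Xi_0)\le\frac{C}{\lambda\sqrt N}.
$$

*(b) If $\rho\in(0,1]$ and $\zeta\sim\mathcal N(0,\rho N^{-1}\mathrm{Id})$ is independent of the data, then $\operatorname{dist}(\hat\eta-\eta+\zeta,\ \Xi_\rho)\le C/(\lambda_\rho\sqrt N)$.*

*(c) There is a pair $(F,G)$ such that, for all large $n=m$, we have $\lambda\ge1/C$ and $\operatorname{dist}(\hat\eta-\eta,\xi)\ge1/(C\sqrt N)$ for every random vector $\xi$ with a density.*

*Proof.* Appendix A.3. ∎

For continuous distributions and comparable sample sizes, Proposition 3.1 bounds the error in (a) by a multiple of $p_*^{-2}N^{-1/2}$. This bound depends on $F$ and $G$ only through the parameter $\eta$.

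**Remark 3.1.** Fix $F$ and $G$, and let $n,m\to\infty$ with $n/m\to\nu\in[0,\infty)$. Apply part (b) with $\rho=1$ and cancel the characteristic function of the added noise. This gives

$$
\sqrt n(\hat\eta-\eta)\ \xrightarrow{d}\ \big(\Gamma+\nu\operatorname{Cov}\psi(Y)\big)^{1/2}Z+\tfrac12\,\tau\,d(c_{\operatorname{sgn}\tau}).
$$

If $R$ is continuous at $\frac12$, the limit is normal with covariance $\lim n\Sigma_0(c_0)$. Hence Theorem 3.1 contains the asymptotic normality proved in [2], including the singular cases.

Formula (3.1) should be used in place of the simplified covariance printed in the arXiv version of [2]. For $F=G$, that expression gives $\sigma^2_{I_2}=0$, whereas the correct value is $(1+\nu)/12$.

To measure the distance from normality, let $\Phi$ be the standard normal distribution function and put

$$
\omega(t)=R(\tfrac12+t)-R(\tfrac12-t),\qquad \beta=\sqrt{\frac Nn}\int_0^\infty\omega\Big(\frac{x}{2\sqrt n}\Big)\big(1-\Phi(x)\big)\,dx .
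$$

**Theorem 3.2.** *If $\lambda>0$, then $I_2>0$ and*

$$
\frac{I_2\,\beta}{C}-\frac C{\lambda\sqrt N}\ \le\ \inf_{A\succeq0}\operatorname{dist}\big(\hat\eta-\eta,\mathcal N(0,A)\big)\ \le\ \operatorname{dist}\big(\hat\eta-\eta,\mathcal N(0,\Sigma_0(c_0))\big)\ \le\ \frac{C\beta}{\sqrt\lambda}+\frac C{\lambda\sqrt N}.
$$

*Proof.* Appendix A.4. ∎

**Remark 3.2.** Three special cases illustrate the theorem.

1. The slope condition of [2] makes $R$ Lipschitz near $\frac12$. Then $\beta=O(n^{-1/2})$, and the normal approximation has error $O(N^{-1/2})$ when $\lambda$ is bounded away from zero.
2. If $F=G$ is continuous, then $\lambda\ge1/48$, $\beta\le Cn^{-1/2}$ and $\Sigma_0(c_0)=\frac1{12}(\frac1n+\frac1m)\mathrm{Id}$. The joint test of [2, Section 5.1], with any convex acceptance region, therefore has level error at most $C/\sqrt N$ for all sample sizes.
3. Let $F$ be uniform on $[0,1]$, and let $G(\frac12+t)=\frac12+\frac12\operatorname{sgn}(t)|2t|^\gamma$ for $|t|\le\frac12$, where $0<\gamma<1$. For $n=m$, the best centred normal approximation has error of exact order $n^{-\gamma/2}$. The approximation by $\Xi_0$ still has error $O(n^{-1/2})$.

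## 4 Rank-Based Inference for $\theta$ and $I_2$

### 4.1 The Wald Statistic

The plug-in estimator of $\Sigma_\rho(c_0)$ is

$$
\hat\Sigma_\rho=\hat V_\rho+\frac{\hat d\,\hat d^\top}{4n},\qquad \hat d=\big(\hat I_2,\ 4(\hat\theta-\hat R(\tfrac12))\big)^\top .
$$

It extends the placement-based variance estimator of [5] and requires neither resampling nor density estimation. Let

$$
Q=(\hat\eta-\eta)^\top\hat\Sigma_0^{-1}(\hat\eta-\eta),
$$

with $Q=0$ if $\hat\Sigma_0$ is singular. Further, put

$$
\kappa(s)=\big|R(\tfrac12+s)-c_{\operatorname{sgn}s}\big|,\qquad\kappa_n=\mathbb E\big[(1+|\tau|)\,\kappa(S)\big].
$$

A jump of $R$ at $\frac12$ does not contribute to $\kappa$. By dominated convergence, $\kappa_n\to0$ for every pair $(F,G)$.

**Theorem 4.1.** *If $\lambda>0$, then*

$$
\sup_q\big|P(Q\le q)-P(\chi^2_2\le q)\big|\le\frac{C}{\lambda^{3/2}\sqrt N}+\frac{C\kappa_n}{\lambda}.
$$

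*In particular, $Q\xrightarrow{d}\chi^2_2$ for every fixed pair $(F,G)$ whenever $N\to\infty$ and $\lambda$ stays bounded away from zero.*

*Proof.* Appendix A.5. ∎

**Remark 4.1.** If $F$ has finite support, then $\kappa$ vanishes near $0$ and $\kappa_n$ is exponentially small. For example, let both samples consist of $n$ throws of a fair die. Then $c_+-c_-=1/6$, and by Theorem 3.2 the law of $\hat\eta-\eta$ stays a fixed distance away from all centred normal laws. Nevertheless, $Q$ is $\chi_2^2$-distributed up to an error $O(n^{-1/2})$.

### 4.2 Uniformly Valid Confidence Regions

Let $q_\alpha$ be the $(1-\alpha)$-quantile of $\chi_2^2$. The Wald ellipse $\{Q\le q_\alpha\}$ is not uniformly valid, even when $\lambda$ is bounded away from zero.

**Example 4.1.** Fix $p\in(0,\frac12)$ and $t>0$. Let $n=m$ and let $F$ be uniform on $[0,1]$. Let $G$ have masses $p,\,1-2p,\,p$ at the points $-1$, $x_n=\frac12+t/(2\sqrt n)$ and $2$. Then $\eta\to(\frac12,1-2p)^\top$, so $\lambda$ is bounded below by Proposition 3.1. Also, $a_+=1-p-(1-2p)t/\sqrt n$.

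Let $\hat p$ be the proportion of the $Y_j$ equal to $2$, and take $u=(1,\frac12)^\top$. The event $\{X_{(\lceil n/2\rceil)}>x_n\}$ has limiting probability $1-\Phi(t)$. On this event $\hat R=1-\hat p$ on $[\frac12,1)$, so that

$$
u^\top\hat\eta=1-\hat p,\qquad u^\top\hat\Sigma_0u=\hat p(1-\hat p)/n .
$$

By Lemma A.1 below, $\hat\Sigma_0$ is invertible with probability tending to one. In that case $Q\ge(u^\top\hat\eta-a_+)^2/(u^\top\hat\Sigma_0u)$. Hence

$$
\limsup_nP(Q\le q_\alpha)\le\Phi(t)+P\Big(\Big|\tau+\frac{(1-2p)t}{\sqrt{p(1-p)}}\Big|\le\sqrt{q_\alpha}\Big).
$$

For $t=p^{1/4}$ and small $p$, the right-hand side is arbitrarily close to $\frac12$, whatever the nominal level.

We therefore enlarge the ellipse according to the increase of $\hat R$ near $\frac12$. With $h=\sqrt{\log n/n}$, put

$$
\hat\delta=\frac2{\sqrt n}\big(\hat R(\tfrac12+h)-\hat R(\tfrac12-h)\big)\sqrt{(\hat V_\rho^{-1})_{22}}\,,
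$$

$$
\mathcal C_\rho=\Big\{\hat\eta+x+y:\ x^\top\hat\Sigma_\rho^{-1}x\le(1+2\hat\delta)^2q_\alpha,\ \ |y|^2\le\frac{\rho\log N}N\Big\}.
$$

If $\hat V_\rho$ is singular, which can happen only for $\rho=0$, set $\mathcal C_\rho=\mathbb R^2$.

**Theorem 4.2.** *Let $\alpha\in(0,1)$.*

*(a) For all $F,G,n,m$ and $\rho\in[0,1]$ with $\lambda_\rho>0$,*

$$
P(\eta\in\mathcal C_\rho)\ge1-\alpha-C\lambda_\rho^{-3/2}N^{-1/2}.
$$

*In particular, for $N\ge3$ and $\rho=(\log N)^{-2}$,*

$$
\inf_{F,G}P(\eta\in\mathcal C_\rho)\ge1-\alpha-\frac{C(\log N)^3}{\sqrt N},
$$

*where the infimum is over all pairs of distributions on $\mathbb R$.*

*(b) Fix $F$ and $G$, let $N\to\infty$ with $\lambda$ bounded away from zero, and take $\rho=0$ or $\rho=(\log N)^{-2}$. Then $\mathcal C_\rho$ has diameter $O_P(N^{-1/2})$. If $R$ is continuous at $\frac12$, then with probability tending to one $\mathcal C_\rho$ lies between the Wald ellipse and its dilation about $\hat\eta$ by a factor $1+o_P(1)$.*

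*Proof.* Appendix A.6. ∎

## 5 Discussion

The joint behaviour of $\hat\theta$ and $\hat I_2$ can be described at the optimal rate without densities, slope conditions or a limiting ratio of sample sizes. The only source of non-normality of order larger than $N^{-1/2}$ is the increase of the ROC curve near $\frac12$. For a fixed nondegenerate pair of distributions, this increase does not invalidate the Wald ellipse. For uniform validity a correction is needed, and it vanishes asymptotically in regular cases.

Our results are theoretical, and we report no simulations. We have not computed the absolute constants, and we do not claim that the powers of $\lambda$ are optimal. The factor $1+2\hat\delta$ can be very conservative for moderate samples, so a sharper calibration would be useful in practice. Extensions to several samples and to censored data remain open.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

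Put $T=F(Y)$, $A=(1-2T)_+$ and $B=(2T-1)_+$. Since $P(X=Y)=0$, we have $R(t)=P(T<t)$ for almost all $t$, and $\psi(Y)=\frac12\{Aw_-+(1-B)w_+\}$ almost surely. The numbers

$$
p_1=\mathbb EA=a_-,\qquad p_2=\mathbb EB=1-a_+,\qquad p_3=I_2
$$

sum to one, and their minimum is $p_*$.

For a unit vector $u$, let $x=u^\top w_-/2$ and $y=-u^\top w_+/2$. Then $\frac12\le x^2+y^2\le2$. Since $AB=0$,

$$
u^\top\Gamma u=2(x^2\sigma_-^2+y^2\sigma_+^2),\qquad \operatorname{Var}\big(u^\top\psi(Y)\big)=\operatorname{Var}(xA+yB)=\mu-e .
$$

Here $e=x^2\,\mathbb EA(1-A)+y^2\,\mathbb EB(1-B)$, and $\mu$ is the variance of a variable taking the values $x,y,0$ with probabilities $p_1,p_2,p_3$. We have

$$
\mu\ge p_*\min_z\{(x-z)^2+(y-z)^2+z^2\}\ge p_*(x^2+y^2)/3\ge p_*/6 .
$$

The function $t\mapsto P(A>t)$ equals $R((1-t)/2)$ almost everywhere on $(0,1)$. By the Cauchy–Schwarz inequality,

$$
\mathbb EA(1-A)=\int_0^1(1-2t)\big(P(A>t)-a_-\big)\,dt\le\sigma_-/\sqrt3 .
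$$

In the same way, $\mathbb EB(1-B)\le\sigma_+/\sqrt3$. A second application of the Cauchy–Schwarz inequality gives $3e^2\le u^\top\Gamma u$.

If $e\le p_*/12$, then $\mu-e\ge p_*/12$. Otherwise $u^\top\Gamma u\ge p_*^2/48$. In both cases $u^\top(\Gamma+\operatorname{Cov}\psi(Y))u\ge p_*^2/48$, which proves the lower bound.

If $p_1=0$, then $A=0$ and $\sigma_-=0$, so $u^\top V_0u=0$ for the direction with $y=0$. The case $p_2=0$ is symmetric. If $I_2=0$, then $R$ is constant on $(0,1)$, so $\Gamma=0$. The second component of $\psi(Y)$ is then nonnegative with mean zero, so $\lambda=0$. This last argument also applies in the presence of ties. ∎

### A.2 Auxiliary Results

We use the following inequality in dimension two.

**Theorem A** (Shao and Zhang [16, Theorem 2.1]). *Let $O_1,\dots,O_r$ be independent. Let $\xi_i=f_i(O_i)\in\mathbb R^2$ be centred, with $\sum_i\mathbb E\xi_i\xi_i^\top=\mathrm{Id}$, and put $W=\sum_i\xi_i$. Let $T$ be a function of $O_1,\dots,O_r$. If $\Delta\ge|T-W|$ and each $\Delta^{(i)}$ is independent of $O_i$, then*

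$$
\operatorname{dist}(T,Z)\le259\sqrt2\sum_i\mathbb E|\xi_i|^3+2\,\mathbb E(|W|\Delta)+2\sum_i\mathbb E\big(|\xi_i|\,|\Delta-\Delta^{(i)}|\big).
$$

We also use a standard consequence of Pinsker's inequality. For positive definite $V$,

$$
d_{TV}\big(\mathcal N(\mu,A),\mathcal N(\mu',V)\big)\le C\big(|V^{-1/2}(\mu-\mu')|+\|V^{-1/2}AV^{-1/2}-\mathrm{Id}\|\big). \tag{A.1}
$$

Write $X_i=F^{-1}(U_i)$ with independent uniform $U_i$. Put $k=\lceil n/2\rceil$ and $M=U_{(k)}$. Fix $\rho\in[0,1]$, and let $\zeta=\zeta_1+\dots+\zeta_N$, where the $\zeta_l\sim\mathcal N(0,\rho N^{-2}\mathrm{Id})$ are independent of each other and of the data. Let $\varepsilon_1$ be the Kolmogorov distance between the empirical law of the $U_i$ and the uniform law. Put

$$
\varepsilon_2=\|\hat G-G\|_\infty,\qquad\varepsilon=\varepsilon_1+\varepsilon_2+|\zeta|,\qquad\Theta=\hat\eta-\eta+\zeta .
$$

The Dvoretzky–Kiefer–Wolfowitz inequality [13] gives $P(\varepsilon_1>x)\le2e^{-2nx^2}$ and $P(\varepsilon_2>x)\le2e^{-2mx^2}$. Hence $\mathbb E\varepsilon^4\le C/N^2$.

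**Lemma A.1.** *For all $t$,*

$$
R(t-\varepsilon_1)-\varepsilon_2\le\hat R(t)\le R(t+\varepsilon_1)+\varepsilon_2. \tag{A.2}
$$

*Moreover,*

$$
|\Theta|+N\|\hat V_\rho-V_\rho\|+N\|\hat\Sigma_\rho-\Sigma_\rho(R(M))\|\le C\varepsilon .
$$

*Proof.* For $0<t<1$, we have $|U_{(\lceil nt\rceil)}-t|\le\varepsilon_1$ and $|\hat R(t)-R(U_{(\lceil nt\rceil)})|\le\varepsilon_2$. This gives (A.2), and also $|\hat R(\frac12)-R(M)|\le\varepsilon_2$.

Integrating (A.2) and using the monotonicity of $R$ yields $\int_0^1|\hat R-R|\le2\varepsilon_1+\varepsilon_2$. This controls $\hat\eta-\eta$ and $\hat\Gamma-\Gamma$.

By (2.1), $\|\hat\psi-\psi\|_\infty\le C\varepsilon_1$. The entries of $\psi$ and $\psi\psi^\top$ have total variation at most $C$, so their integrals against $\hat G-G$ are at most $C\varepsilon_2$ in absolute value. The assertion follows. ∎

**Lemma A.2.** $d_{TV}(M-\frac12,S)\le C/\sqrt n$.

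*Proof.* The variable $T=2\sqrt n(M-\frac12)$ has a density proportional to $(1+t/\sqrt n)^{k-1}(1-t/\sqrt n)^{n-k}$ on $|t|<\sqrt n$. Also, $\mathbb ET^2\le4n\,\mathbb E\varepsilon_1^2\le C$. For bounded Lipschitz $f$, integration by parts gives

$$
\mathbb E\big[f'(T)-Tf(T)\big]=\frac{\mathbb E[T^2f'(T)+Tf(T)]}n-\frac{2k-n-1}{\sqrt n}\,\mathbb Ef(T).
$$

Take for $f$ the solution of Stein's equation for the indicator of a Borel set. It satisfies $|f|\le\sqrt{\pi/2}$ and $|f'|\le2$ [6, Lemma 2.4]. Since $|2k-n-1|\le1$, the right-hand side is at most $C/\sqrt n$ in absolute value. ∎

### A.3 Proof of Theorem 3.1

We prove a stronger statement, which will also allow us to studentize.

**Proposition A.1.** *Assume $\lambda_\rho>0$. Let $r$ be an $\mathbb R^2$-valued measurable function of $U_{(1)},\dots,U_{(n)},Y_1,\dots,Y_m,\zeta$ with $|r|\le K\varepsilon^2$. Let $\mathcal A\subset\mathbb R\times\mathbb R^2$ be a Borel set whose sections $\mathcal A_s\subset\mathbb R^2$ are convex. Then*

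$$
\big|P(\Theta+r\in\mathcal A_{M-1/2})-P(\Xi_\rho\in\mathcal A_S)\big|\le\frac C{\sqrt N}\Big(\frac1{\lambda_\rho}+\frac K{\sqrt{\lambda_\rho}}\Big).
$$

*Proof.* We may assume $n\ge4$, since the bound is otherwise trivial.

*Step 1: conditioning on the median.* Condition on $M=v=\frac12+s$ with $|s|\le\frac14$, and write $\mathbb E_v$ for the conditional expectation. The other order statistics are distributed as those of two independent samples. One consists of $n_-=k-1$ variables $U_i^-$, uniform on $(0,v)$. The other consists of $n_+=n-k$ variables $U_i^+$, uniform on $(v,1)$. Define

$$
\tilde\eta=\sum_\pm\frac{w_\pm}{2n_\pm m}\sum_{i=1}^{n_\pm}\sum_{j=1}^mH\big(F^{-1}(U_i^\pm),Y_j\big).
$$

The observation $X_{(k)}$ has weight at most $2/n$ in each of the averages $\hat a_\pm$. Hence $|\hat\eta-\tilde\eta|\le C/n$.

Let $a_\pm(v)$ and $\sigma_\pm^2(v)$ be the mean and variance of $R(U_1^\pm)$, and put

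$$
\psi_v(y)=\tfrac12\sum_\pm w_\pm\,\mathbb E_vH(F^{-1}(U_1^\pm),y),\qquad\eta_v=\tfrac12\sum_\pm w_\pm a_\pm(v).
$$

Hoeffding's decomposition gives $\tilde\eta+\zeta=\eta_v+\mathcal L+\mathcal R$, where

$$
\mathcal L=\sum_\pm\frac{w_\pm}{2n_\pm}\sum_i\big(R(U_i^\pm)-a_\pm(v)\big)+\frac1m\sum_j\big(\psi_v(Y_j)-\eta_v\big)+\sum_l\zeta_l .
$$

The remainder $\mathcal R$ is a sum of $(n-1)m$ centred, pairwise orthogonal terms, one for each pair $(U_i^\pm,Y_j)$. Each term is bounded by $C/(nm)$, so $\mathbb E_v|\mathcal R|^2\le C/N^2$.

*Step 2: conditional moments.* Direct integration gives

$$
a_-(v)-a_-=\frac1v\int_0^s\big(R(\tfrac12+t)-a_-\big)dt,\qquad a_+(v)-a_+=\frac1{1-v}\int_0^s\big(a_+-R(\tfrac12+t)\big)dt .
$$

Replacing $1/v$ and $1/(1-v)$ by $2$ changes these expressions by at most $Cs^2$. Therefore

$$
|\eta_v-\eta-D(s)|\le Cs^2. \tag{A.3}
$$

The covariance matrix of $\mathcal L$ is

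$$
A_v=\sum_\pm\frac{\sigma_\pm^2(v)}{4n_\pm}w_\pm w_\pm^\top+\frac{\operatorname{Cov}\psi_v(Y)}m+\frac\rho N\,\mathrm{Id}.
$$

The law of $U_1^\pm$ is within total variation distance $C|s|$ of the uniform law on the corresponding half of $(0,1)$. Hence $|\sigma_\pm^2(v)-\sigma_\pm^2|\le C|s|$ and $\|\psi_v-\psi\|_\infty\le C|s|$. Since $|n_\pm-n/2|\le1$, we obtain

$$
\|V_\rho^{-1/2}A_vV_\rho^{-1/2}-\mathrm{Id}\|\le C(|s|+1/n)/\lambda_\rho. \tag{A.4}
$$

No regularity of $R$ was used in (A.3) or (A.4).

Choose an absolute $b_0>0$ so small that $b_0\lambda_\rho\le\frac14$ and that the bound in (A.4) is at most $\frac12$ whenever $|s|\le b_0\lambda_\rho$ and $1/n\le b_0\lambda_\rho$. If $1/n>b_0\lambda_\rho$, the proposition is trivial. Markov's inequality gives

$$
P(|M-\tfrac12|>b_0\lambda_\rho)\le C/(\lambda_\rho\sqrt n).
$$

We may thus restrict attention to $|s|\le b_0\lambda_\rho$. For such $s$, we have $\|A_v^{-1/2}\|\le b:=\sqrt{2N/\lambda_\rho}$.

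*Step 3: conditional normal approximation.* Apply Theorem A to the independent variables $U_i^\pm,Y_j,\zeta_l$, with

$$
T=A_v^{-1/2}(\hat\eta+\zeta+r-\eta_v),\qquad W=A_v^{-1/2}\mathcal L,\qquad\Delta=b\big(|\mathcal R|+C/n+K\varepsilon^2\big).
$$

The summands $\xi_i$ that come from the data are bounded by $Cb/N$, and $\sum_i\mathbb E_v|\xi_i|^2=2$. Each of the $N$ Gaussian summands has third absolute moment at most $CN^{-3/2}$, because $\rho\le\lambda_\rho$. Hence $\sum_i\mathbb E_v|\xi_i|^3\le Cb/N$.

Define $\Delta^{(i)}$ by two changes in $\Delta$. Delete from $\mathcal R$ the terms involving the $i$-th variable, which gives $\mathcal R^{(i)}$. In $\varepsilon$, replace that variable by a constant (zero in the case of $\zeta_l$), which gives $\varepsilon^{(i)}$. Each term of $\mathcal R$ involves two variables, so orthogonality yields

$$
\sum_i\mathbb E_v|\mathcal R-\mathcal R^{(i)}|^2=2\,\mathbb E_v|\mathcal R|^2\le C/N^2 .
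$$

The conditional $L^4$-norm of $\varepsilon-\varepsilon^{(i)}$ is at most $1/n$, $1/m$ or $C/N$, according to the type of the variable. With $e_v=(\mathbb E_v\varepsilon^4)^{1/4}+1/N$, Hölder's inequality gives

$$
\sum_i\mathbb E_v\big|\varepsilon^2-(\varepsilon^{(i)})^2\big|^2\le Ce_v^2/N .
$$

We bound the last two terms in Theorem A by the Cauchy–Schwarz inequality, applied jointly to the sum and the expectation. Conditionally on $M=v$, this gives

$$
\operatorname{dist}\big(\Theta+r,\ \mathcal N(\eta_v-\eta,A_v)\big)\le Cb\big(N^{-1}+Ke_v^2+Ke_vN^{-1/2}\big). \tag{A.5}
$$

By Jensen's inequality, $\mathbb Ee_M^2\le C/N$. The right-hand side of (A.5) therefore has expectation at most $C(1+K)/\sqrt{\lambda_\rho N}$.

*Step 4: removing the conditioning.* By (A.1), (A.3) and (A.4),

$$
d_{TV}\big(\mathcal N(\eta_v-\eta,A_v),\ \mathcal N(D(s),V_\rho)\big)\le C\big(bs^2+(|s|+1/n)/\lambda_\rho\big).
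$$

Since $\mathbb E(M-\frac12)^2\le C/n$, this bound has expectation at most $C/(\lambda_\rho\sqrt N)$.

Put $f(s)=P(V_\rho^{1/2}Z+D(s)\in\mathcal A_s)$. We have shown that $P(\Theta+r\in\mathcal A_{M-1/2})$ is within the asserted bound of $\mathbb Ef(M-\frac12)$. By Lemma A.2, the latter is within $C/\sqrt n$ of $\mathbb Ef(S)=P(\Xi_\rho\in\mathcal A_S)$. ∎

Parts (a) and (b) of Theorem 3.1 follow by taking $r=0$ and sections that do not depend on $s$.

For part (c), let $F$ be uniform on $[0,1]$, and let $G$ have mass $\frac12$ at each of $\frac14$ and $2$. Then $p_*=\frac14$, so $\lambda\ge1/C$ for $n=m$. The event $\{M>\frac14\}$ is independent of the $Y_j$ and has probability tending to one. On this event, $\hat\theta+\hat I_2/2$ is the proportion of the $Y_j$ equal to $\frac14$. The largest atom of the $\operatorname{Bin}(m,\frac12)$ law has order $m^{-1/2}$. Hence $\hat\eta-\eta$ lies on some fixed line with probability at least $1/(C\sqrt N)$. A line is convex and has probability zero under any law with a density. ∎

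### A.4 Proof of Theorem 3.2

The last paragraph of Appendix A.1 shows that $I_2>0$. By Theorem 3.1, it suffices to prove the bounds for $\Xi_0$ without the terms $C/(\lambda\sqrt N)$. Write

$$
D(s)=s\,d(c_0)-B(s)\begin{pmatrix}0\\1\end{pmatrix},\qquad B(s)=4\int_0^s\big(R(\tfrac12+t)-c_0\big)\,dt .
$$

The function $B$ is nonnegative, convex and $4$-Lipschitz, and $B(0)=0$. By Fubini's theorem,

$$
\sqrt N\,\mathbb EB(S)=4\sqrt N\int_0^\infty\omega(t)P(S>t)\,dt=2\beta .
$$

*Upper bound.* The vector $V_0^{1/2}Z+S\,d(c_0)$ has law $\mathcal N(0,\Sigma_0(c_0))$. Given $S$, inequality (A.1) shows that its total variation distance from $\Xi_0$ is at most $C\sqrt{N/\lambda}\,B(S)$. Taking expectations gives $C\beta/\sqrt\lambda$.

*Lower bound.* The vector $u=(4(c_0-\theta),I_2)^\top$ is orthogonal to $d(c_0)$. Hence $u^\top\Xi_0$ has the law of $\sigma Z_1-I_2B(S)$, where $0<\sigma^2=u^\top V_0u\le C/N$. Put $f(x)=\sqrt N\,B(x/(2\sqrt n))$. Since $\Phi(x)-\frac12\ge\min(1,x)/3$ for $x\ge0$,

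$$
P(u^\top\Xi_0<0)-\tfrac12=\mathbb E\,\Phi\big(I_2B(S)/\sigma\big)-\tfrac12\ge\frac{I_2}C\,\mathbb E\min(1,f(\tau)).
$$

The function $f$ is $2$-Lipschitz and monotone on each half-line. If it first reaches $1$ on the positive half-line at $x_1$, then

$$
\mathbb E\big[(f(\tau)-1)_+;\ \tau>0\big]\le2\,\mathbb E(\tau-x_1)_+\le2P(\tau>x_1).
$$

The same argument applies on the negative half-line. It follows that

$$
2\beta=\mathbb Ef(\tau)\le3\,\mathbb E\min(1,f(\tau)).
$$

Thus the half-plane $\{x:u^\top x<0\}$ has probability at least $\frac12+I_2\beta/C$ under the law of $\Xi_0$. Under every centred normal law, its probability is at most $\frac12$. ∎

### A.5 Proof of Theorem 4.1

Steps 1 and 2 hold for every $\rho$ with $\lambda_\rho>0$, and they are used again in Appendix A.6.

*Step 1: removing the estimated covariance.* Put $\Sigma^*=\Sigma_\rho(R(M))$, $z=C_1\varepsilon/\lambda_\rho$ and $\Omega=\{z\le\frac12\}$. By Lemma A.1, for a sufficiently large absolute $C_1$,

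$$
(1-z)\Sigma^*\preceq\hat\Sigma_\rho\preceq(1+z)\Sigma^*,\qquad(1-z)V_\rho\preceq\hat V_\rho\preceq(1+z)V_\rho. \tag{A.6}
$$

Markov's inequality gives $P(\Omega^c)\le C/(\lambda_\rho\sqrt N)$.

Let $f$ be a real function of the variables in Proposition A.1 with $|f-1|\le Cz$ on $\Omega$. Then $r=(f-1)\Theta\mathbf 1_\Omega$ satisfies $|r|\le C\varepsilon^2/\lambda_\rho$. Apply Proposition A.1 to the ellipses $\mathcal A_s=\{x:x^\top\Sigma_\rho(R(\frac12+s))^{-1}x\le q\}$. For every $q$, we obtain

$$
\Big|P\big(\Omega,\ f^2\,\Theta^\top(\Sigma^*)^{-1}\Theta\le q\big)-P(Q_\rho^\circ\le q)\Big|\le\frac C{\lambda_\rho^{3/2}\sqrt N}, \tag{A.7}
$$

where $Q_\rho^\circ=\Xi_\rho^\top\Sigma_\rho(R(\frac12+S))^{-1}\Xi_\rho$.

*Step 2: standardization.* For $c\in[0,1]$, put $\ell(c)=V_\rho^{-1/2}d(c)/(2\sqrt n)$. This function is affine, $|\ell(c)|\le C\lambda_\rho^{-1/2}$, and

$$
|\ell(c)-\ell(c')|=\frac{2|c-c'|}{\sqrt n}\sqrt{(V_\rho^{-1})_{22}}\le\frac{2|c-c'|}{\sqrt{\lambda_\rho}}. \tag{A.8}
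$$

For $\ell\in\mathbb R^2$, define the norm $\|x\|_\ell=\{x^\top(\mathrm{Id}+\ell\ell^\top)^{-1}x\}^{1/2}$. Its dual norm is $\{|u|^2+(u^\top\ell)^2\}^{1/2}$. Comparing the dual norms by the triangle inequality gives

$$
\|x\|_{\ell'}\le(1+|\ell-\ell'|)\,\|x\|_\ell. \tag{A.9}
$$

With $c_1=S^{-1}\int_0^SR(\frac12+t)\,dt$ and $c_2=R(\frac12+S)$, we have

$$
Q_\rho^\circ=\|Z+\tau\ell(c_1)\|^2_{\ell(c_2)}. \tag{A.10}
$$

*Step 3: symmetry.* Now let $\rho=0$. By (A.6), on $\Omega$ we can write $Q=f^2\Theta^\top(\Sigma^*)^{-1}\Theta$ with $|f-1|\le Cz$. In view of (A.7), it remains to compare $Q_0^\circ$ with $\chi_2^2$.

For fixed $\ell$, the variable $\|Z+\tau\ell\|_\ell^2$ has law $\chi_2^2$. It is invariant under $(Z,\tau)\mapsto(-Z,-\tau)$, so it has the same law conditionally on either sign of $\tau$. Consequently, with $\ell_*=\ell(c_{\operatorname{sgn}\tau})$, the variable $\|Z+\tau\ell_*\|^2_{\ell_*}$ has exactly the law $\chi_2^2$.

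Both $c_1$ and $c_2$ are within $\kappa(S)$ of $c_{\operatorname{sgn}\tau}$. By (A.8), $\ell(c_1)$ and $\ell(c_2)$ are therefore within $\gamma=2\kappa(S)/\sqrt\lambda$ of $\ell_*$. By (A.9) and (A.10), $Q_0^\circ$ lies between the two variables

$$
\big\|(1+\gamma)^{\pm1}(Z+\tau\ell(c_1))\big\|^2_{\ell_*}.
$$

Given $\tau$, inequality (A.1) shows that each vector $(1+\gamma)^{\pm1}(Z+\tau\ell(c_1))$ is within total variation distance $C\gamma(1+|\tau|/\sqrt\lambda)$ of $Z+\tau\ell_*$. For $\gamma>1$ this bound is trivial. Taking expectations gives

$$
\sup_q|P(Q_0^\circ\le q)-P(\chi^2_2\le q)|\le C\kappa_n/\lambda .
$$

Together with (A.7), this proves the theorem. ∎

### A.6 Proof of Theorem 4.2

(a) Let $J=[R(\frac12-\frac h2),R(\frac12+\frac h2)]$, and let $\delta$ be the diameter of $\ell(J)$. By (A.8),

$$
\delta=2n^{-1/2}\,\omega(h/2)\sqrt{(V_\rho^{-1})_{22}}\,.
$$

We first show that

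$$
P\big(Q_\rho^\circ\le(1+2\delta)^2q_\alpha\big)\ge1-\alpha-n^{-1/2}. \tag{A.11}
$$

The event $\{|S|>h/2\}=\{|\tau|>\sqrt{\log n}\}$ has probability at most $n^{-1/2}$. Condition on a value of $\tau$ outside this event, so that $c_1,c_2\in J$.

Let $L=\max_{c\in J}|\ell(c)|$, which does not depend on $\tau$. Let $\ell^\circ$ be the vector of length $L$ in the direction of $\ell(c_1)$, with an arbitrary direction if $\ell(c_1)=0$. Then

$$
|\ell^\circ-\ell(c_2)|\le\big(L-|\ell(c_1)|\big)+|\ell(c_1)-\ell(c_2)|\le2\delta .
$$

By (A.9) and (A.10), $Q^\circ_\rho\le(1+2\delta)^2\|Z+\tau\ell(c_1)\|^2_{\ell^\circ}$. Rotating $Z$ shows that the last squared norm has the conditional law of

$$
\frac{(Z_1+\tau|\ell(c_1)|)^2}{1+L^2}+Z_2^2 .
$$

The variable $|Z_1+a|$ is stochastically increasing in $|a|$. Given $\tau$, the displayed variable is therefore stochastically no larger than $(Z_1+\tau L)^2/(1+L^2)+Z_2^2$. Unconditionally, the latter has law $\chi_2^2$. This proves (A.11).

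Next we compare $\hat\delta$ with $\delta$. We have $P(\varepsilon_1>h/2)\le2n^{-1/2}$. On $\Omega\cap\{\varepsilon_1\le h/2\}$, inequalities (A.2) and (A.6) give

$$
(1+z)\hat\delta\ge\delta-4\varepsilon\lambda_\rho^{-1/2}\ge\delta-Cz .
$$

Hence $1+2\delta\le(1+C_2z)(1+2\hat\delta)$ for an absolute constant $C_2$. Take $f=(1+C_2z)(1-z)^{-1/2}$ on $\Omega$. On $\Omega\cap\{\varepsilon_1\le h/2\}$, inequality (A.6) then yields the implication

$$
f^2\,\Theta^\top(\Sigma^*)^{-1}\Theta\le(1+2\delta)^2q_\alpha\quad\Longrightarrow\quad\Theta^\top\hat\Sigma_\rho^{-1}\Theta\le(1+2\hat\delta)^2q_\alpha .
$$

By (A.7) and (A.11), the event on the right has probability at least $1-\alpha-C\lambda_\rho^{-3/2}N^{-1/2}$.

Finally, $\eta=\hat\eta-\Theta+\zeta$ and $P(|\zeta|^2>\rho\log N/N)\le N^{-1/2}$. This proves the first assertion. The second follows from $\lambda_\rho\ge\rho=(\log N)^{-2}$.

(b) By Lemma A.1, with probability tending to one, all eigenvalues of $N\hat V_0$ and $N\hat\Sigma_0$ lie in $[\lambda/2,C]$. On this event, (A.2) gives

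$$
\hat\delta\le C\lambda^{-1/2}\big(\omega(h+\varepsilon_1)+2\varepsilon_2\big),\qquad\hat\Sigma_0\preceq\hat\Sigma_\rho\preceq(1+2\rho/\lambda)\hat\Sigma_0 .
$$

Thus $\hat\delta=O_P(1)$ in all cases, and $\hat\delta=o_P(1)$ if $R$ is continuous at $\frac12$. The disc in the definition of $\mathcal C_\rho$ has radius at most $(N\log N)^{-1/2}$, whereas both semi-axes of the Wald ellipse have exact order $N^{-1/2}$. Both assertions follow. ∎
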